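# Event-triggered generalized Nash equilibrium seeking on unbalanced digraphs up to the optimal rate of deleted and forged packets

Claude

*Autonomous unpublished manuscript*

This paper considers strongly monotone, Lipschitz aggregative games with coupled equality constraints, played by double-integrator agents on a strongly connected digraph. An attacker who knows the whole system may delete, insert and overwrite packets on any links, and is limited only in the cumulative number of these operations. Let χ be the edge connectivity of the digraph and h a prescribed minimum inter-event time. For every attack rate below χ/h, a distributed algorithm is constructed under which the strategies converge exponentially to the exact variational generalized Nash equilibrium. At the rate χ/h no deterministic algorithm with this inter-event time can guarantee convergence, and for time-triggered algorithms the threshold is exactly half as large. The agents need labels, a common clock and a bound on the constants of the game, but they know neither the digraph nor the attack. Their memory and local computation are not restricted.

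**Key words:** aggregative games, generalized Nash equilibrium, event-triggered communication, unbalanced digraphs, false data injection

## 1. Introduction

In an aggregative game, each cost depends on the agent's own strategy and on a sum of contributions from all agents. Shared resources add coupled constraints and lead to the generalized Nash equilibrium (GNE). Agents that seek a GNE over a network have to cope with links that are one-way, cannot be used continuously and may be tampered with.

Cai, Nan and Gao [1] addressed the first two difficulties. Their Theorem 1 states that, under conditions on the gains, double-integrator agents with event-triggered broadcasts reach the GNE asymptotically on a strongly connected unbalanced digraph. Linear convergence is now available in related settings. These include aggregative games with coupled constraints [2], event-triggered second-order agents [3], compressed event-triggered messages on digraphs [4] and digital channels of low bit rate [5]. All these results presuppose faithful delivery. The analysis in [1], for instance, uses weighted sums that are conserved because all receivers hold the value that was broadcast.

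Attacks on equilibrium seeking have been treated under additional structure. Denial of service, which removes messages without forging them, is considered in [6, 7]. In [8], injected signals are estimated by observers. In [9], false messages are countered with the help of a second graph of direct observations. In coding theory, arbitrary corruption has been studied for protocols of finite length. Schulman [10] introduced tree codes for two parties, and Braverman and Rao [11] raised the tolerable fraction of errors to any value below 1/4. For networks, the tolerable fraction is determined up to constant factors in [12], and moving attackers on well-connected undirected graphs are treated in [13]. To my knowledge, the exact attack rate compatible with convergence to an equilibrium on a given digraph has not been determined.

This paper removes the hypothesis of reliable links from [1, Theorem 1], with no further assumption on the game or the digraph. The contributions are the following.

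1. A new algorithm converges exponentially to the exact variational GNE under every attack with at most $\rho t+b$ operations up to time $t$, provided $\rho\le(1-5\varepsilon)\chi/h$. The design margin $\varepsilon$ is arbitrarily small and $b$ is unknown. The attacker may move between links and save its budget for arbitrarily long bursts. The result follows from a weaker condition on cuts, which also covers hijacked links and random faults.

2. The triggering rule keeps consecutive broadcasts more than $h$ apart under any attack. A broadcast is a pulse without content, emitted on a clock grid of fixed resolution.

3. The threshold $\chi/h$ is optimal. It is the rate needed to delete everything that crosses a minimum cut, so the ability to forge packets does not lower it. If the broadcast instants are fixed in advance, the threshold is exactly $\chi/(2h)$.

These results identify what is possible. The agents must share a clock and decode by exhaustive search, and no computational efficiency is claimed.

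Section 2 describes the game and the attacks. Section 3 contains the algorithm, its analysis and the impossibility results. Section 4 gives an example, and Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|z\|_P^2=z^TPz$. The operator $\mathrm{col}$ stacks vectors, and $1_m$, $0_m$ are the vectors of ones and zeros. The size of a set or length of a sequence is $|\cdot|$. The distance between two finite sets is the size of their symmetric difference. $\mathbb Z_B$ denotes the integers modulo $B$.

## 2. Problem formulation

Let $\mathcal I=\{1,\dots,N\}$ with $N\ge2$. Agent $i$ has a strategy $x_i\in\mathbb R^n$ and faces the problem

$$\min_{x_i}J_i(x_i,\sigma(x))\quad\text{s.t.}\quad Ax=d. \tag{1}$$

Here $x=\mathrm{col}(x_1,\dots,x_N)$ and $\sigma(x)=\sum_i\phi_i(x_i)\in\mathbb R^r$. Further, $A=[A_1,\dots,A_N]\in\mathbb R^{l\times Nn}$ and $d=\sum_id_i$. The data $J_i,\phi_i,A_i,d_i$ are private. The dynamics are

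$$\dot x_i=v_i,\qquad \dot v_i=u_i. \tag{2}$$

Let $F_i(x)$ be the gradient of $x_i\mapsto J_i(x_i,\sigma(x))$, and let $F=\mathrm{col}(F_1,\dots,F_N)$. As in [1], $G_i(x_i,\eta)$ is this gradient with an estimate $\eta$ in place of the aggregate, so that $F_i(x)=G_i(x_i,\sigma(x))$. Put $m=r+l$ and $\psi_i(x_i)=\mathrm{col}(\phi_i(x_i),A_ix_i-d_i)$.

The agents communicate on a digraph $\mathcal G=(\mathcal I,\mathcal E)$. A broadcast places one packet on each outgoing link, and a receiver knows on which link a packet arrives. For a nonempty proper subset $U\subset\mathcal I$, the *cut* $\partial U$ is the set of links entering $U$. The edge connectivity is $\chi=\min_U|\partial U|$.

**Assumption 1** *$\mathcal G$ is strongly connected, that is, $\chi\ge1$.*

**Assumption 2** *Each $J_i(x_i,\sigma(x))$ is continuously differentiable in $x$ and convex in $x_i$. Each $\phi_i$ is differentiable and Lipschitz, and $A$ has full row rank.*

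**Assumption 3** *$F$ is strongly monotone.*

**Assumption 4** *Each $G_i$ is Lipschitz in both arguments.*

These are the assumptions of [1], except that full row rank is required there of every $A_i$. They imply the existence of $K\ge1$ with the following properties:

- $F$ is $K$-Lipschitz and $K^{-1}$-strongly monotone;
- each $\psi_i$, and the map $\eta\mapsto\mathrm{col}_i\,G_i(x_i,\eta)$ for each $x$, is $K$-Lipschitz;
- the $l$ singular values of $A$ lie in $[K^{-1},K]$.

**Assumption 5** *Each agent knows its label, the labels of its in-neighbors, $N$ and a common such $K$. The agents share a clock, and their memory and local computation are unrestricted.*

**Definition 1** *A profile $x^*$ is a GNE if each $x_i^*$ solves (1) with the other strategies fixed. It is a variational GNE if, for some $\lambda^*\in\mathbb R^l$,*

$$F(x^*)+A^T\lambda^*=0,\qquad Ax^*=d. \tag{3}$$

**Lemma 1** *Under Assumptions 2–4, (3) has exactly one solution $(x^*,\lambda^*)$, and $x^*$ is a GNE.*

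**Proof.** A variational inequality with a continuous strongly monotone map on a nonempty closed convex set has exactly one solution [14, Theorem 2.3.3]. On $\{x:Ax=d\}$ this inequality says that $F(x^*)\perp\ker A$, which is (3). The multiplier is unique because $A^T$ is injective. By convexity, (3) is sufficient for optimality in (1). □

**Definition 2** *An operation is the deletion of one packet, the insertion of one packet, or the replacement of the content of one packet, on one link. An attack has rate $\rho$ if, for some $b\ge0$, it performs at most $\rho t+b$ operations in $[0,t]$ for every $t\ge0$.*

Moving a packet to another instant takes a deletion and an insertion. The attacker knows all data and states, and its operations are not signalled to the agents. The bound concerns only intervals that start at zero, so bursts may grow without limit.

A scheme is called *time-triggered* if its broadcast instants are fixed in advance, and *event-triggered* if they may depend on the sender's state. The objective is to find the attack rates under which $x(t)\to x^*$ can be guaranteed with inter-event times of at least $h$.

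## 3. Attack-tolerant event-triggered GNE seeking algorithm on an unbalanced digraph

Fix $h>0$ and $\varepsilon\in(0,1/5)$. The algorithm has four parts. A recursion with finitely many possible announcements would find $x^*$ if every announcement reached every agent. A log lists the announcements that an agent has made, including those prompted by false information. A triggering rule transmits the logs. Finally, a decoder supplies a reference to the controller.

**The recursion.** Set

$$\tau=\frac1{32K^7},\qquad \nu=\frac1{2^{10}K^{12}},\qquad \Delta=\frac{\nu}{\tau KN\sqrt m},\qquad Q=\Big\lceil\frac{2K}\Delta\Big\rceil+1,$$

and let $\mathcal Y=\{-Q,\dots,Q\}^m$. A *history* $H$ is a finite sequence of entries from $\mathcal Y^N$. For every history, correct or not, agent $i$ has an *answer* $f_i(H)\in\mathcal Y$ and a *reference* $a_i(H)\in\mathbb R^n$.

The first entries fix a scale. Let $S_i=\max\{\|\psi_i(x_i(0))\|,\|G_i(x_i(0),0)\|\}$. If no entry of $H$ is the zero element of $\mathcal Y^N$, put $a_i(H)=x_i(0)$. In that case $f_i(H)=0_m$ if $H$ is nonempty and $S_i\le2^{|H|}$, and $f_i(H)=1_m$ otherwise.

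Suppose instead that the first zero entry has position $j_0$ and is followed by $y^0,y^1,\dots$. Put $\zeta_k=28NK^62^{j_0}(1-\nu)^k$. Starting from $a_i^0=x_i(0)$, $\lambda^0=0$ and $\hat\psi_i^{-1}=0$, define

$$\begin{aligned}
\hat\psi_i^k&=\hat\psi_i^{k-1}+\Delta\zeta_ky_i^k,\qquad \mathrm{col}(\eta^k,e^k)=\textstyle\sum_i\hat\psi_i^k,\\
a_i^{k+1}&=a_i^k-\Pi_k\big(\tau G_i(a_i^k,\eta^k)+\tau A_i^T\lambda^k\big),\\
\lambda^{k+1}&=\lambda^k+\tau e^k,
\end{aligned} \tag{4}$$

where $\Pi_k$ is the projection onto the centered ball of radius $\zeta_k$. For $|H|=j_0+k$, put

$$a_i(H)=a_i^k,\qquad f_i(H)=\text{a point of }\mathcal Y\text{ nearest to }\frac{\psi_i(a_i^k)-\hat\psi_i^{k-1}}{\Delta\zeta_k}. \tag{5}$$

Ties are broken by a fixed rule throughout. Agent $i$ can compute (5) from $H$ and its own data. The *true histories* are $H_0=\emptyset$ and $H_{j+1}=(H_j,f(H_j))$, where $f=(f_1,\dots,f_N)$.

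**The logs.** Time is divided into epochs $p=1,2,\dots$. At the start of each epoch, each agent appends to its log one letter from

$$\Gamma=\{\#,0,1\}\cup(\mathcal Y^N\times\mathcal Y).$$

*Records* in a word over $\Gamma$ are defined recursively. By convention, a record for $H_0$ with answer $1_m$ ends at position 0. Consider a block that starts at position $p$ and consists of $\#$, the binary digits of an integer $g\ge1$, and a pair $(y,y')$. If a record for $H$ ends at position $p-g$, this block is a record for $(H,y)$ with answer $y'$.

The *front* of an $N$-tuple of words is obtained as follows. Start from $H_0$. As long as every word contains a record for the current history, extend that history by the answers in the first such records. Appending letters to the words can only extend the front.

Agent $i$ keeps an estimate of the tuple of logs, in which its own log is exact. Let $\hat H_i$ be the front of this estimate; initially $\hat H_i=H_1$. If its own log has no record for $\hat H_i$, then $\hat H_i$ is its *target*. The next letter is chosen by three rules.

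- With no target, the agent abandons any unfinished record and writes $\#$.
- If it is in the course of writing a record for the target, it writes the next letter of that record.
- Otherwise it abandons any unfinished record and starts a record for the target, with answer $f_i(\hat H_i)$.

The last rule is feasible, since by the definition of the front the agent's log has a record for $\hat H_i$ with its last entry removed. A true log therefore has at most one record for each history $H$, and the answer in it is $f_i(H)$.

In epoch $p$, agent $i$ communicates the symbol $s_i=E(\text{its log})\in\mathbb Z_B$. Here $E$ is a *tree code*: whenever two words of length $p$ first differ at position $p_1$, the values of $E$ on their prefixes of lengths $p_1,\dots,p$ agree at most $\varepsilon(p-p_1+1)$ times.

**The triggering rule.** An epoch consists of $R=\lceil N/\varepsilon\rceil$ frames. A frame consists of $w$ periods of length $(1+\varepsilon)h$. The first $\varepsilon h$ time units of each period are divided into $q$ equal cells. Let $D=(1-\varepsilon)w$, and let $\mathcal C\subset\{0,\dots,q-1\}^w$ be a code with Hamming distance at least $D$. A codeword selects one cell in each period of a frame. Regarded as sets of cells, distinct codewords are at distance at least $2D$.

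Within an epoch, agent $i$ builds *views* $V_i^0,\dots,V_i^R$. The view $V_i^0$ consists of $s_i$ and the set of its in-neighbors. Let $\mathcal V_k$ be the set of all formally possible views of level $k$, and fix an injection of each $\mathcal V_k$ into $\mathcal C$.

Suppose that frame $k$ of the epoch starts at time $t_0$, and that $V_i^{k-1}$ has the codeword $(\omega_0,\dots,\omega_{w-1})$. Agent $i$ then broadcasts a pulse at the instants

$$t_0+j(1+\varepsilon)h+\Big(\omega_j+\frac12\Big)\frac{\varepsilon h}q,\qquad j=0,\dots,w-1. \tag{6}$$

On each incoming link, the agent registers the set of cells in which something arrives. If this set is at distance $\delta<D$ from the codeword of some $V\in\mathcal V_{k-1}$, then $V$ is unique and the *report* of the link is $(V,\delta)$. Otherwise the report is $\bot$. The view $V_i^k$ consists of $V_i^{k-1}$ and these reports.

We have $|\mathcal V_0|\le2^NB$ and $|\mathcal V_k|\le(2w|\mathcal V_{k-1}|)^N$. Hence the injections exist if

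$$|\mathcal C|\ge Z(w):=(2^{N+1}wB)^{(N+1)^R}. \tag{7}$$

**Decoding and control.** A *scenario* for an epoch consists of a strongly connected digraph on $\mathcal I$, a tuple $s\in\mathbb Z_B^N$, and a set of registered cells for every link and frame. There are finitely many scenarios, and each determines all views and all transmitted codewords. Let $\hat c_k(e)$ be the distance between the transmitted and registered sets on link $e$ in frame $k$. The *margin* of the scenario is

$$M=\frac1R\sum_{k=1}^R\beta_k-\varepsilon,\qquad \beta_k=\min_U\frac1{|\partial U|}\sum_{e\in\partial U}\max\Big\{-1,\,1-\frac{\hat c_k(e)}D\Big\}. \tag{8}$$

At the end of epoch $p$, agent $i$ gives each $s\in\mathbb Z_B^N$ a *score* $W_{i,p}(s)$. This is the largest margin of a scenario that has the tuple $s$ and produces the observed view $V_i^R$. If no such scenario has a positive margin, the score is zero.

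The agent then considers all $N$-tuples of words of length $p$ whose $i$th word is its own log. Its new estimate is a tuple that maximizes $\sum_{p'\le p}W_{i,p'}(s^{p'})$, where $s^{p'}$ lists the values of $E$ on the prefixes of length $p'$. It updates $\hat H_i$ and, during the next epoch, applies

$$u_i=-\frac2hv_i-\frac1{h^2}\big(x_i-a_i(\hat H_i)\big). \tag{9}$$

In the first epoch, (9) is used with $\hat H_i=H_1$.

The first lemma of this section shows that the required codes exist. Its two arguments are those of Schulman [10] and of Gilbert and Varshamov.

**Lemma 2** *A tree code exists for every prime $B$ with $B^\varepsilon>8|\Gamma|$. A code $\mathcal C$ satisfying (7) exists for every $w\ge1$ if $q=Z(w)$, and for all sufficiently large $w$ if $q=\lceil2/\varepsilon\rceil$.*

**Proof.** Identify $\Gamma$ with $\{0,\dots,|\Gamma|-1\}$. Put $E(z_1\dots z_p)=\sum_kz_k\xi_{p-k}$, where $\xi_0,\xi_1,\dots$ are independent and uniform in $\mathbb Z_B$. Take two words that first differ at $p_1$, and let $L=p-p_1+1$. The $L$ differences of their encodings are an invertible triangular image of $(\xi_0,\dots,\xi_{L-1})$. More than $\varepsilon L$ of them vanish with probability at most $2^LB^{-\varepsilon L}$.

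This event depends only on the difference of the last $L$ letters, which has at most $(2|\Gamma|)^L$ values. Since $\sum_{L\ge1}(4|\Gamma|B^{-\varepsilon})^L<1$, some sequence $\xi$ gives a tree code.

For $q=Z(w)$, let $\mathcal C$ consist of the constant words. For $q=\lceil2/\varepsilon\rceil$, Hoeffding's inequality shows that at most a fraction $e^{-\varepsilon^2w/2}$ of all words agree with a given word in more than $\varepsilon w$ places. Greedy selection thus gives at least $e^{\varepsilon^2w/2}$ codewords, whereas $Z(w)$ is a polynomial in $w$. □

The next lemma shows that a long correct prefix makes the reference accurate, whatever follows it.

**Lemma 3** *Under Assumptions 2–4, there are $j_0$ and $C_0$ such that, for all $j\ge j_0$, all $i$ and every history $H$ that begins with $H_j$,*

$$\|a_i(H)-x_i^*\|\le C_0(1-\nu)^j.$$

**Proof.** Write $z=\mathrm{col}(\tilde a,\tilde\lambda)=\mathrm{col}(a-x^*,\lambda-\lambda^*)$ and $\tilde F=F(a)-F(x^*)$. By (3),

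$$\Phi(z):=\mathrm{col}(F(a)+A^T\lambda,\ d-Aa)=\mathrm{col}(\tilde F+A^T\tilde\lambda,\ -A\tilde a),$$

so $\|\Phi(z)\|\le2K\|z\|$. Let $\gamma=1/(3K^3)$ and

$$P=\begin{bmatrix}I&\gamma A^T\\ \gamma A&I\end{bmatrix}.$$

Then $\|P-I\|\le1/3$, and Young's inequality gives

$$\begin{aligned}
\Phi(z)^TPz&=\tilde F^T\tilde a+\gamma\tilde F^TA^T\tilde\lambda+\gamma\|A^T\tilde\lambda\|^2-\gamma\|A\tilde a\|^2\\
&\ge\Big(\frac1K-\frac32\gamma K^2\Big)\|\tilde a\|^2+\frac\gamma2\|A^T\tilde\lambda\|^2\ge\frac{\|z\|^2}{6K^5}.
\end{aligned} \tag{10}$$

Consequently,

$$\|z-\tau\Phi(z)\|_P^2\le\|z\|_P^2-\Big(\frac\tau{3K^5}-\frac{16}3K^2\tau^2\Big)\|z\|^2\le(1-4\nu)\|z\|_P^2. \tag{11}$$

The true histories have a first zero entry at some position $j_0$, and $S_i\le2^{j_0}$ for all $i$. Let $z^k$ be the error of $(a^k,\lambda^k)$ along them. Then $\|\Phi(z^0)\|\le3NK2^{j_0}$. By (10), $\|z^0\|\le8K^5\|\Phi(z^0)\|$, and hence $\|z^0\|_P\le\zeta_0$.

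The vector rounded in (5) always lies in $[-Q,Q]^m$ along the true histories. For $k=0$ its entries are at most $1/\Delta$ in modulus. If the claim holds for $k-1$, then

$$\|\psi_i(a_i^k)-\hat\psi_i^{k-1}\|_\infty\le(K+\Delta/2)\zeta_{k-1}\le(2K+\Delta)\zeta_k,$$

so it holds for $k$. Thus $\|\psi_i(a_i^k)-\hat\psi_i^k\|_\infty\le\Delta\zeta_k/2$ for all $k$.

Suppose that $\|z^k\|_P\le\zeta_k$, so that $\|z^k\|\le2\zeta_k$. Before projection, the step of $(a,\lambda)$ in (4) differs from $-\tau\Phi(z^k)$ by at most $\tau KN\sqrt m\,\Delta\zeta_k/2=\nu\zeta_k/2$. Its norm is at most $(4K\tau+\nu/2)\zeta_k\le\zeta_k$, so the projections are inactive. By (11),

$$\|z^{k+1}\|_P\le(1-2\nu)\zeta_k+\nu\zeta_k=\zeta_{k+1}.$$

By induction, $\|a^k-x^*\|\le2\zeta_k$ for all $k$. Along any continuation of $H_{j_0+k}$, the projections limit the further displacement of $a_i$ to $\sum_{k'\ge k}\zeta_{k'}=\zeta_k/\nu$. The lemma follows. □

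Let $M_p\le1$ be the margin of the scenario that actually occurs in epoch $p$. It is unknown to the agents and may be negative.

**Lemma 4** *Let $s$ be the true tuple of symbols in epoch $p$. Then $W_{i,p}(s)-W_{i,p}(s')\ge M_p$ for every agent $i$ and every $s'\ne s$.*

**Proof.** Take two scenarios with different tuples that give agent $i$ the same final view. We show that their margins satisfy $M+M'\le0$.

Let $U_k$ be the set of agents whose views of level $k$ coincide in the two scenarios. Each view contains the preceding one, so

$$\mathcal I\ne U_0\supseteq U_1\supseteq\dots\supseteq U_R\ni i.$$

Thus $U_{k-1}=U_k$ for all but at most $N$ frames. Fix such a frame and call this set $U$. Its members have the same in-neighbors in both scenarios, so $\partial U$ is the same nonempty set of links in both digraphs.

On a link $e\in\partial U$, the sender transmits different codewords in the two scenarios, while the receiver makes the same report. If that report is $\bot$, both $\hat c_k(e)$ and $\hat c_k'(e)$ are at least $D$. If it is $(V,\delta)$, then in at least one scenario the transmitted view is not $V$, and the distance there is at least $2D-\delta$. In the other scenario it is either $\delta$ or at least $2D-\delta\ge\delta$. In all cases

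$$\hat c_k(e)+\hat c_k'(e)\ge2D.$$

The two terms that $e$ contributes to (8) therefore have a nonpositive sum. This also holds when one of them is truncated at $-1$, because the other is at most 1. Averaging over $\partial U$ gives $\beta_k+\beta_k'\le0$. In the remaining frames $\beta_k+\beta_k'\le2$, so $M+M'\le2N/R-2\varepsilon\le0$.

Now let the first scenario be the actual one. We obtain $W_{i,p}(s')\le\max\{0,-M_p\}$. Also $W_{i,p}(s)\ge\max\{0,M_p\}$ by definition, and subtraction proves the lemma. □

Define

$$X(p)=\sum_{p'=1}^p(M_{p'}-\varepsilon),\qquad \bar X(p)=\max_{0\le p'\le p}X(p').$$

Then $X(0)=0$ and $X(p)-X(p-1)\le1$.

**Lemma 5** *If $X(p)>\bar X(p_0)$, then $p>p_0$, and at the end of epoch $p$ every agent's estimate is correct in the first $p_0$ letters of every log.*

**Proof.** The inequality $p>p_0$ is immediate. Suppose that an estimate first differs from the true tuple at position $p_1\le p_0$. Their encodings differ exactly on a set $\mathcal D\subseteq\{p_1,\dots,p\}$, which omits at most $\varepsilon(p-p_1+1)$ of these epochs. The true tuple takes part in the maximization. Lemma 4 and $M_{p'}\le1$ therefore give

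$$0\ge\sum_{p'\in\mathcal D}M_{p'}\ge\sum_{p'=p_1}^pM_{p'}-\varepsilon(p-p_1+1)=X(p)-X(p_1-1)>0,$$

a contradiction. □

Correct decoding is useful only if the logs advance along the true histories. The following lemma bounds this progress from below.

**Lemma 6** *For each $p_0\ge1$ there is $J\in\{1,\dots,p_0\}$ such that the first $p_0$ letters of every true log contain records for $H_0,\dots,H_{J-1}$, and*

$$\bar X(p_0)\le J\Big(4+\log_2\frac{Np_0}J\Big). \tag{12}$$

**Proof.** Let $T_i(j)$ be the position at which the record for $H_j$ ends in log $i$. Replace it by $p_0$ if it exceeds $p_0$ or does not exist. Put $T(j)=\max_iT_i(j)$.

A record for $H_{j+1}$ follows the record for $H_j$, so $T(j)$ increases strictly from $T(0)=0$ until it reaches $p_0$. Let $J$ be the first index with $T(J)=p_0$. The first assertion follows from $T(J-1)<p_0$.

For $j<J$, put

$$g_j=\sum_i\big(T_i(j+1)-T_i(j)\big)\ge1,\qquad L_j=3+\lfloor\log_2g_j\rfloor.$$

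If agent $i$ starts a record for $H_{j+1}$ at a position not exceeding $p_0$, that position is at most $T_i(j+1)$. The integer in the record is then at most $g_j$, so the record has at most $L_j$ letters. We claim that

$$\bar X(T(j+1))\le\bar X(T(j))+L_j+1. \tag{13}$$

Otherwise some $p\le T(j+1)$ has $X(p)>\bar X(T(j))+L_j+1$. The increments of $X$ are at most 1. Hence $p>L_j+1$, and $X(p')>\bar X(T(j))$ whenever $p-L_j-1\le p'\le p$.

By Lemma 5, at the end of each of these epochs all estimates are correct in their first $T(j)$ letters. Every front then begins with $H_{j+1}$. An agent that still lacks a record for $H_{j+1}$ has exactly this front, and so has this target. It writes without interruption, and the $L_j$ positions $p-L_j,\dots,p-1$ suffice to finish the record. Thus $T(j+1)\le p-1$, a contradiction.

Summing (13) gives $\bar X(p_0)\le\sum_{j<J}(4+\log_2g_j)$. Since $\sum_{j<J}g_j\le Np_0$, concavity of the logarithm yields (12). □

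From now on, number the frames consecutively from time zero. Let $c_k(e)$ be the number of operations on link $e$ in frame $k$. The *intensity* of the attack in that frame is

$$I_k=\max_U\frac1{|\partial U|}\sum_{e\in\partial U}\min\Big\{2,\frac{c_k(e)}w\Big\}.$$

It counts operations per transmitted packet on the worst cut, with each link charged at most 2.

**Theorem 1** *Let Assumptions 1–5 hold, let $h>0$ and $\varepsilon\in(0,1/5)$, and let the agents run the above algorithm with codes from Lemma 2. Suppose that, for some $b\ge0$,*

$$I_1+\dots+I_k\le(1-4\varepsilon)k+b\qquad\text{for all }k. \tag{14}$$

*Then, from every initial state and for all $t\ge0$,*

$$\|x(t)-x^*\|+\|v(t)\|\le Ce^{-\alpha t},\qquad \alpha=\frac{\varepsilon^3}{2^{14}K^{12}Nwh\,\big(6+\log_2(N/\varepsilon)\big)}.$$

*The constant $C$ depends only on the game, the initial state, the design parameters and $b$.*

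**Proof.** An operation changes a registered set by at most one cell, so $\hat c_k(e)\le c_k(e)$. By (8), $\beta_k\ge1-I_k/(1-\varepsilon)$. Summation over $p$ epochs and (14) give

$$X(p)\ge(1-2\varepsilon)p-\frac{(1-4\varepsilon)p+b/R}{1-\varepsilon}\ge\varepsilon p-b.$$

In particular, $X(p)\ge\varepsilon p/2$ for $p\ge2b/\varepsilon$.

Put $p_0=\lceil\varepsilon p/2\rceil-1$, and let $p$ be large enough that $p_0\ge\max\{1,2b/\varepsilon\}$. Then $X(p)>p_0\ge\bar X(p_0)$. By Lemmas 5 and 6, every front at the end of epoch $p$ begins with $H_J$, where $J$ satisfies (12). Write $\theta=J/p_0$. Using $\log_2y\le y$ with $y=\varepsilon/(4\theta)$, we get

$$\frac\varepsilon2\le\theta\Big(4+\log_2\frac N\theta\Big)\le\theta\Big(6+\log_2\frac N\varepsilon\Big)+\frac\varepsilon4.$$

It follows that

$$J\ge\frac{\varepsilon(\varepsilon p/2-1)}{4\big(6+\log_2(N/\varepsilon)\big)}.$$

An epoch lasts $Rw(1+\varepsilon)h\le2Nwh/\varepsilon$. Lemma 3 therefore gives

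$$\|a_i(\hat H_i(t))-x_i^*\|\le C_1e^{-\alpha t} \tag{15}$$

after a time that depends on the attack only through $b$. Before that time the fronts belong to a fixed finite set of histories, because a front after epoch $p$ has length at most $p+1$. Enlarging $C_1$ makes (15) valid for all $t\ge0$.

By (2) and (9), the pair $(x_i-x_i^*,v_i)$ obeys a linear system whose eigenvalues all equal $-1/h$, driven by the error in (15). Since $\alpha<1/(2h)$, variation of constants completes the proof. □

**Corollary 1** *Under Assumptions 1–5, the algorithm converges exponentially to $x^*$ in each of the following cases.*

*(a) The attack has rate $\rho\le(1-5\varepsilon)\chi/h$.*

*(b) In each frame, the attacker acts without limit on a set of links that contains at most a fraction $1/2-2\varepsilon$ of every cut. This set may change from frame to frame.*

*(c) The vectors that list the numbers of operations on the links in each period are independent and identically distributed. Each component has mean at most $1-5\varepsilon$ and variance at most $\varsigma^2$, and $w>(N\varsigma/\varepsilon)^2$. Here convergence holds almost surely.*

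**Proof.** (a) We have $I_k\le\sum_ec_k(e)/(w\chi)$. The first $k$ frames last $kw(1+\varepsilon)h$, and $(1-5\varepsilon)(1+\varepsilon)\le1-4\varepsilon$. This gives (14).

(b) Here $I_k\le1-4\varepsilon$ for all $k$.

(c) The $I_k$ are independent and identically distributed, and

$$\mathbb EI_k\le\mathbb E\max_e\frac{c_k(e)}w\le1-5\varepsilon+\Big(\frac{|\mathcal E|\varsigma^2}w\Big)^{1/2}<1-4\varepsilon.$$

By the strong law of large numbers, (14) holds with an almost surely finite $b$. □

**Remark 1** *Without attacks, Theorem 1 gives the conclusion of [1, Theorem 1], for a different algorithm, with an exponential rate. No parameter depends on the Laplacian or its left eigenvector. With attacks, the limit is still exactly $x^*$, and no secret key or trusted link is used.*

**Remark 2** *Several ingredients are borrowed. The cross term in $P$ follows Qu and Li [15], and the shrinking quantizer is standard [16]. Records with backward pointers, sent through a tree code, are due to Braverman and Rao [11]. Encoding by timing, so that a substitution costs two operations, is the silence encoding of Agrawal, Gelles and Sahai [17]. Passing on decoding distances goes back to Forney [18], and relaying everything heard in an unknown faulty network to Dolev [19]. The steps specific to this paper are the cut margin of Lemma 4 and its use in Lemmas 5 and 6. They give progress linear in time, arbitrarily close to the threshold, on an unknown digraph.*

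**Theorem 2** *Under every attack, consecutive broadcasts of an agent following (6) are more than $h$ apart. In particular, Zeno behavior does not occur.*

**Proof.** Each period has length $(1+\varepsilon)h$ and contains one broadcast, which lies strictly within its first $\varepsilon h$ time units. □

It remains to show that the tolerated rate cannot be increased. In the next theorem, an algorithm is any deterministic rule by which an agent's control and broadcasts at time $t$ depend on its own data, on public parameters and on the packets received before $t$. The agents may know $\mathcal G$, and packets may carry real vectors. An algorithm *tolerates* $\rho$ if $x(t)\to x^*$ for every game satisfying Assumptions 2–4 and every attack of rate $\rho$.

**Theorem 3** *Let $\mathcal G$ be any strongly connected digraph and let $b_0\ge0$.*

*(a) No algorithm in which each agent always makes at most $t/h+b_0$ broadcasts in $[0,t]$ tolerates $\chi/h$.*

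*(b) No time-triggered algorithm with this bound tolerates $\chi/(2h)$. For every $\rho<\chi/(2h)$, under Assumption 5, some time-triggered algorithm with inter-event times above $h$ tolerates $\rho$.*

*(c) No algorithm whose attack-free runs have at most $\vartheta t+b_0$ broadcasts per agent in $[0,t]$ tolerates $2|\mathcal E|\vartheta$.*

**Proof.** Choose $U$ with $|\partial U|=\chi$ and an agent $j\notin U$. Consider scalar games with $J_i=x_i^2/2$, $\phi_i=x_i$, $A_i=1$ and zero initial state. In game 0 all $d_i$ vanish. Game 1 differs only in $d_j=N$. Both admit $K=\sqrt N$, and their variational GNEs are $0_N$ and $1_N$. The agents in $U$ have the same data in both games. It suffices to make them receive the same packets, since their trajectories then coincide.

(a) In both games, delete all packets on $\partial U$. This takes at most $\chi(t/h+b_0)$ operations in $[0,t]$.

(b) The instants of the packets on $\partial U$ are the same in both games. Number these packets chronologically, breaking ties in a fixed way, and construct the two runs together. In both runs, deliver each odd-numbered packet with the content it has in run 0, and each even-numbered packet with the content it has in run 1. Each run requires at most $\chi(t/h+b_0)/2+1$ replacements in $[0,t]$.

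For the positive assertion, modify (6) so that $\omega_j$ is sent as the content of a packet at the start of its period. Receivers register the cell named in the packet and ignore malformed or unscheduled packets. One operation now has the effect of at most two operations on pulses. Corollary 1(a) applies when $2\rho\le(1-5\varepsilon)\chi/h$.

(c) Leave game 0 unattacked. In game 1, replace the traffic entering $U$ by that of the attack-free run of game 0. Replace the traffic leaving $U$ by that of the attack-free run of game 1. The agents inside $U$ then behave as in the former run, and those outside as in the latter. Each link needs at most $2(\vartheta t+b_0)$ operations in $[0,t]$. □

**Remark 3** *By Corollary 1(a) and Theorems 2 and 3, a rate $\rho$ can be tolerated with minimum inter-event time $h$ if and only if $\rho<\chi/h$. For time-triggered algorithms the condition is $\rho<\chi/(2h)$. The factor two reflects the costs in Definition 2, where overwriting a packet takes one operation and moving it takes two.*

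**Remark 4** *Unlike the error threshold in [1], rule (6) uses the agent's state to choose when to broadcast within each period, and it never falls silent. By Theorem 3(c), tolerance of a positive attack rate requires a positive broadcast rate even when no attack occurs.*

**Remark 5** *Lemma 2 trades clock resolution against speed. For $w=1$, the exponent $\alpha h$ is inverse polynomial in $N$, $K$ and $1/\varepsilon$, but the cells are extremely short. For $q=\lceil2/\varepsilon\rceil$, the cells have length of order $\varepsilon^2h$, but $w$ is at least exponential in $N/\varepsilon$. In both cases the tree code is not explicit and the memory grows with time. The exponent $\alpha$ is not claimed to be optimal.*

## 4. Example

The thresholds are illustrated here by direct calculation; no numerical simulation is reported. Take five energy resources with the cost data of [1, Section 4], written as

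$$J_i=(x_i-b_i)^2+(5+0.04\,\sigma(x))x_i,\qquad \sigma(x)=\sum_ix_i,$$

where $(b_1,\dots,b_5)=(50,55,60,65,70)$. The constraint is $\sum_ix_i=260$. The Jacobian of $F$ is $2.04I+0.04\,1_51_5^T$, so Assumptions 2–4 hold. Solving (3) gives $x_i^*=52+(b_i-60)/1.02$, that is,

$$x^*\approx(42.20,\ 47.10,\ 52.00,\ 56.90,\ 61.80).$$

Let the links be $i\to i+1$ and $i\to i+2$ modulo 5, together with $1\to4$. Agent 1 has three outgoing and two incoming links, so the digraph is unbalanced. It contains two link-disjoint Hamiltonian cycles and has an agent of in-degree two, so $\chi=2$.

Take $h=0.1$ s and $\varepsilon=0.02$. By Corollary 1(a), the strategies converge exponentially to $x^*$ under every attack of 18 operations per second. For example, the attacker may wait until any time $T$ and then erase all pulses on all eleven links throughout $[T,1.19T]$. By Theorem 3, no algorithm with this inter-event time tolerates 20 operations per second on this digraph, and no time-triggered one tolerates 10.

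## 5. Conclusion

For strongly monotone, Lipschitz aggregative games with coupled equality constraints, the rate of packet attacks compatible with exact GNE seeking has been determined on every strongly connected digraph. With minimum inter-event time $h$, double-integrator agents that satisfy Assumption 5 can converge exponentially at every attack rate below $\chi/h$, and convergence cannot be guaranteed at that rate. Fixing the broadcast instants in advance halves the threshold. Whether the same threshold can be reached with polynomial-time decoding, or without a common clock, is left open.
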